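# THE ANDERSON–FERRIS DIRECT SEARCH ALGORITHM WITHOUT NOISE: ROTATION VERSUS PERTURBATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderson and Ferris proved that their direct search algorithm converges when function values carry suitably controlled noise, and left open the case of exact values. We show that the answer depends on how contraction is randomized. If the contracted structure is only rotated, with any prescribed distribution, then in every dimension $n\ge2$ there are a $C^\infty$ function and an initial structure for which the gradient stays bounded away from zero with probability 1. Suppose instead that the structure is generated by $r$ random vectors with a joint density, and remains uniformly nondegenerate. Then, for continuously differentiable functions with bounded level sets, the running average of the gradient norm tends to zero with probability 1. The gradient itself tends to zero if $r\le 2^{n+1}+n$. A counterexample to this last conclusion for any larger $r$ would disprove the arithmetic Kakeya conjecture.

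## 1. Introduction

A direct search method reduces its step size when none of its trial points gives an improvement. A convergence proof must therefore rule out an endless run of ever smaller improvements at a single step size. There are two standard ways to do this: confining the iterates to a lattice (Torczon 1997, Audet & Dennis 2006), and demanding sufficient decrease. Both are surveyed by Kolda, Lewis & Torczon (2003) and by Dzahini, Rinaldi, Royer & Zeffiro (2025). A more recent device is to forbid trial points close to those already visited (Audet, Denorme, Diouane, Le Digabel & Tribes 2025).

The algorithm of Anderson & Ferris (2001) applies none of these safeguards to its basic step. It reflects a finite set of points, called a structure, for as long as this gives any improvement. It then contracts the structure, and may rotate or perturb it at random. Anderson and Ferris showed that, with controlled Normal noise, every cluster point is stationary with probability 1. In their proof it is the noise that forces contractions to occur. They point out, as a paradox, that they have no proof when the noise is absent.

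Later work has treated neighboring questions. Audet (2004) showed by example that rationality requirements in pattern search cannot simply be dropped. Gratton, Royer, Vicente & Zhang (2015) and Rinaldi, Vicente & Zeffiro (2024) analyze methods with random directions or noisy values, but these methods use sufficient decrease and change directions from one iteration to the next. The failures found by McKinnon (1998) and by Huang & Zhang (2026) come from steps that shrink too soon. We know of no result that decides whether randomizing a set of directions, and then holding it fixed, can do the work of a lattice for general objective functions.

In this paper we determine, apart from one range of parameters, which of the three contraction rules of Anderson and Ferris allow their theorem to be extended to exact function values. Three features of the answer deserve mention.

First, the extension is false for plain contraction and for contraction with a random rotation (Theorem 3.3). Our example has $n+4$ points in $\mathbb R^n$, $n\ge2$, and a $C^\infty$ objective that satisfies their assumptions. From the given initial structure the algorithm contracts once and never again. With probability 1, none of its cluster points is stationary.

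Second, no such example exists when the structure is perturbed with a density and satisfies their nondegeneracy condition (Theorem 4.8). For a continuously differentiable function with a bounded level set, the average gradient norm then tends to zero. Every cluster point is stationary if the structure is generated by at most $2^{n+1}+n$ random vectors. The perturbed crosses in their experiments use at most $4n$, which is within this bound for every $n$. The key fact, that a contraction must eventually occur, holds in this range even for Borel measurable functions (Theorem 4.7).

Finally, for larger structures our proof that every cluster point is stationary is conditional. It assumes the arithmetic Kakeya conjecture of Katz & Tao (2002), which is open.

## 2. Description of the algorithm

A *structure* $S$ is a set of $m\ge n+1$ points in $\mathbb R^n$. Its width and size are
$$d(S)=\min_{x\in S,\ |u|=1}\ \max_{y\in S}|(y-x)^Tu|,\qquad D(S)=\max_{x,y\in S}|y-x|.$$
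Each structure has an integer *level* $l\ge0$. As in Anderson & Ferris (2001), we require constants $z_1,z_2>0$ such that every structure generated at level $l$ satisfies
$$z_12^{-l}<d(S)\le D(S)<z_22^{-l}.\tag{2.1}$$

We minimize $f$ using exact values, and write $F(S)=\min_{x\in S}f(x)$. Positive thresholds $\eta_l$ are given. Iteration $i$ begins with a structure $S^i$ at some level $l$. The *pivot* $v^i$ is a point of $S^i$ with the least value of $f$. The reflected and expanded structures are
$$T=\{2v^i-x: x\in S^i\},\qquad U=\{2x-v^i:x\in T\}.$$
There are three outcomes.

- *Contraction.* If $F(T)\ge F(S^i)$, then $S^{i+1}$ is a structure at level $l+1$ containing $v^i$.
- *Expansion.* If $F(T)<F(S^i)$, $l>0$ and $F(U)<F(T)-\eta_l$, then $S^{i+1}=U$, at level $l-1$.
- *Reflection.* Otherwise $S^{i+1}=T$, at level $l$.

The original expansion test refers to the best value seen so far, which without noise is $F(T)$.

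Anderson and Ferris propose three rules for contraction. The first halves $S^i$ about the pivot. The second halves it and then rotates it at random about the pivot. The third perturbs the points of a core structure.

We formalize the third rule as follows. A contraction about $x$ is a *perturbation of rank $r$* if the new structure contains $x$ and lies in
$$x+Z\mathbb Z^r,$$
where $Z$ is a random $n\times r$ matrix whose conditional distribution, given the history of the run, has a density. For example, perturbing all points other than the pivot independently, each with a density, gives $r=m-1$. A perturbed cross $\{0,\pm y_1,\dots,\pm y_r\}$, translated to put one of its points at the pivot, gives rank $r$.

When $r>n$, the set $Z\mathbb Z^r$ is almost surely dense in $\mathbb R^n$. The lattice argument is therefore unavailable.

## 3. Failure of the algorithm with rotation

The example is built in three stages. We find a bounded walk on the line that avoids its own cluster points. We then construct a smooth function along which the algorithm follows this walk. Finally we place a copy of the function on every ray from the origin, so that rotation makes no difference.

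The steps of the walk, and the substitution that generates it, come from the interval translation map of Boshernitzan & Kornfeld (1995), whose attractor is a Cantor set. We use them in the form given by Bruin & Troubetzkoy (2003), and prove directly what we need.

Let $\lambda\in(0.3,1/3)$ be a root of $\lambda^3-\lambda^2-3\lambda+1=0$, and put
$$\alpha_1=\lambda,\qquad \alpha_2=\lambda^2,\qquad \alpha_3=\lambda^2-1.$$
The cubic has no rational root, so the $\alpha_j$ are linearly independent over $\mathbb Q$. Let $\Gamma$ be the countable group of their rational linear combinations.

**Lemma 3.1.** *There is a bounded sequence of distinct numbers $u_0=0,u_1,u_2,\dots$ with $u_{t+1}-u_t\in\{\alpha_1,\alpha_2,\alpha_3\}$ which has no cluster point in $\Gamma$.*

*Proof.* For a word $W$ in the letters $1,2,3$, let $s(W)$ be the sum of the corresponding $\alpha_j$. Let $\chi$ be the substitution
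$$1\mapsto2,\qquad 2\mapsto3111,\qquad 3\mapsto311.$$
The equation for $\lambda$ gives $s(\chi(W))=\lambda s(W)$.

Give the letters weights $1,2,2$. Then $\chi$ multiplies the weight of a word by at most $5/2$. Let $\Pi_j$ be the set of values of $s$ on the prefixes of $\chi^j(1)$, $\chi^j(2)$ and $\chi^j(3)$, including the empty prefix. It has at most $9(5/2)^j$ elements. Since $5\lambda/2<1$, the closed set
$$K=\{y:\operatorname{dist}(y,\Pi_j)\le10\lambda^j\text{ for all }j\ge0\}$$
has measure zero.

Let $W$ have at most nine letters, and let $k\ge j$. Any prefix of $\chi^k(W)$ consists of $\chi^j(W')$, where $W'$ is a prefix of $\chi^{k-j}(W)$, followed by a prefix of the image of one letter under $\chi^j$. Its sum therefore lies in $\lambda^js(W')+\Pi_j$. Taking $j=1$ and using $\Pi_1\subset[-4,4]$, we see by induction on $k$ that all these sums lie in $[-9,9]$. Hence
$$\text{every prefix sum of }\chi^k(W)\text{ is within }9\lambda^j\text{ of }\Pi_j.\tag{3.1}$$

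Choose $y_0\in[0,1]$ outside the null set $K+\Gamma$. Given $y_k\in[0,1]$, we have $-2<y_k+2\alpha_3<0$. So there is a word $W_k$, consisting of $33$ followed by at most seven 1's, with $y_k+s(W_k)\in[0,\lambda)$. Set $y_{k+1}=(y_k+s(W_k))/\lambda$.

Consider the walk that starts at $y_0$ and takes the steps spelled by
$$W_0\,\chi(W_1)\,\chi^2(W_2)\cdots.$$
It begins the word $\chi^k(W_k)$ at the point $\lambda^ky_k$. By (3.1) the walk is bounded and all its cluster points lie in $K$.

Subtracting $y_0$ gives a walk in $\Gamma$ with no cluster point in $\Gamma$. In particular, this walk visits each point only finitely often. Take $u_0=0$, and let $u_{t+1}$ be the position following the last visit to $u_t$. ∎

To convert this walk into a sequence of reflections, put $H=\{0,\alpha_1/2,\alpha_2/2,\alpha_3/2\}$ and
$$p_{2t}=u_t,\quad p_{2t+1}=\tfrac12(u_t+u_{t+1}),\qquad L_{2t}=u_t-H,\quad L_{2t+1}=u_t+H.$$
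Then $p_i\in L_i\cap L_{i+1}$, and $L_{i+1}=2p_i-L_i$.

**Lemma 3.2.** *There is a $C^\infty$ function $g\ge0$ on $\mathbb R$ such that $g(0)=4$, $1\ge g(p_1)>g(p_2)>\cdots$, and $p_i$ is the unique minimizer of $g$ on $L_i$ for every $i\ge1$.*

*Proof.* The $u_t$ lie in the group $\Lambda=\mathbb Z\alpha_1+\mathbb Z\alpha_2+\mathbb Z\alpha_3$. Modulo $\Lambda$, the elements of $H$ are distinct and each equals its own negative. Thus $u_s\in u_t\pm H$ only if $s=t$.

Similarly, if $u_{s+1}-u_s=\alpha_j$, then the point
$$p_{2s+1}=u_s+\alpha_j/2=u_{s+1}-\alpha_j/2$$
lies in $u_t+H$ only if $t=s$, and in $u_t-H$ only if $t=s+1$. So $p_h\in L_i$ only when $i\in\{h,h+1\}$. In particular the $p_i$ are distinct.

Let $E$ be the closure of $\{p_i\}$. A cluster point of $(p_i)$ differs from a cluster point of $(u_t)$ by an element of $H$, so it lies outside $\Gamma$. Since $L_i\subset\Gamma$, each $p_i$ is isolated in $E$, and
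$$L_i\cap E=\{p_{i-1},p_i\}\qquad(i\ge1).$$

Take a $C^\infty$ function $g_0\ge0$ whose zero set is $E$. Take also compactly supported $C^\infty$ functions $\phi_i\ge0$ with $\phi_i(p_i)=1$ and $\phi_i=0$ on the rest of $E$. Put $g=g_0+\sum_{i\ge0}\epsilon_i\phi_i$, where $\epsilon_0=4$. For $i\ge1$ choose $\epsilon_i>0$ so small that
$$\epsilon_i<\min(1,\epsilon_{i-1}),\qquad \epsilon_i<\min_{L_i\setminus E}g_0,\qquad \epsilon_i\|\phi_i\|_{C^i}\le2^{-i}.$$
The last condition makes $g$ smooth. Since $g(p_i)=\epsilon_i$, the first two give the remaining assertions. ∎

**Theorem 3.3.** *Let $n\ge2$, and let an initial level $l_0$, positive thresholds $\eta_l$ and a unit vector $a$ be given. There are a Lipschitz $C^\infty$ function $f$ with compact lower level sets, a structure $S^0$ of $n+4$ points with $d(S^0)>0$, and a constant $c>0$ with the following property. The first iteration is a contraction. If the halved structure is rotated about the pivot by any orthogonal matrix $Q$, then every later iteration is a reflection, the pivots are bounded, and*
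$$|\nabla f(v^i)|\ge c\sqrt{1-(a^TQe_1)^2}\qquad(i\ge2).$$
*For any prescribed distribution of $Q$, including $Q=I$, the vector $a$ can be chosen so that this bound is positive with probability 1.*

*Proof.* Choose $J\ge4$ such that every $L_i$ lies in $(-J/4,J/4)$. With $e_1,\dots,e_n$ the coordinate vectors, let
$$\hat S=\{-he_1:h\in H\}\cup\{Je_1\}\cup\{4Je_2,\dots,4Je_n\},\qquad S^0=2\hat S.$$
These points affinely span $\mathbb R^n$. Hence $d(S^0)>0$, and (2.1) holds for suitable $z_1,z_2$.

Choose a $C^\infty$ function $G\ge0$ on $[0,\infty)$ such that:

- $G(2J+y)=g(y)$ for $|y|\le J/4$, so that in particular $G(2J)=4$;
- $G\ge2$ outside the interval $I=(3J/2,5J/2)$;
- $G=3$ near $0$, and $G(J)=2$;
- $G=4$ at $4J$, at $8J$, and at each $|\alpha_j|$ and $|\alpha_j|/2$;
- $G(\rho)=\rho$ for $\rho\ge9J$.

Let $\psi$ be a $C^\infty$ function with values in $[0,1]$ which equals 1 on $[7J/4,9J/4]$ and vanishes outside $I$. With $\kappa=\eta_{l_0+1}/4$, define
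$$f(x)=\kappa\left(G(|x|)+\psi(|x|)\frac{a^Tx}{2|x|}\right),$$
where the second term is zero near the origin. This function is smooth and Lipschitz, has compact lower level sets, and satisfies $f\ge-\kappa/2$.

We have $f(0)=3\kappa$, while $f\ge7\kappa/2$ at the other points of $\pm S^0$. So the first iteration contracts about the origin, and $S^1=Q\hat S$. Write $\theta=Qe_1$. The pivot of $S^1$ is $J\theta$, with value $2\kappa$.

No expansion can be accepted at this level, because $F(T)-F(U)\le5\kappa/2<\eta_{l_0+1}$. We claim that for all $i\ge1$, with $t=\lfloor i/2\rfloor$,
$$S^{i+1}=(2J+u_t)\theta+(-1)^iQ\hat S,\qquad v^{i+1}=(2J+p_i)\theta.\tag{3.2}$$
The first of these structures is the reflection of $S^1$ in $J\theta$. Each later one is the reflection of its predecessor in the stated pivot. It remains to check that the stated pivots are the best points and that their values decrease.

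The structure in (3.2) contains the four points $(2J+y)\theta$ with $y\in L_i$. At these points
$$f=\kappa\big(g(y)+a^T\theta/2\big).$$
Its other points have norms outside $I$, and hence values at least $2\kappa$. By Lemma 3.2 its unique best point is $(2J+p_i)\theta$. The value there is at most $3\kappa/2$ and decreases strictly with $i$. This proves (3.2).

At a pivot $\rho\theta$ in (3.2), the component of $\nabla f$ orthogonal to $\theta$ is
$$\frac{\kappa}{2\rho}\big(a-(a^T\theta)\theta\big).$$
This gives the bound with $c=\kappa/(5J)$. Finally, the distribution of $Qe_1$ has at most countably many atoms, so we may choose $a$ such that neither $a$ nor $-a$ is among them. ∎

This $f$ meets the hypotheses on the objective in Theorem 3.4 of Anderson & Ferris (2001). If the thresholds are bounded away from zero and their noise is added, every cluster point therefore becomes stationary with probability 1.

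## 4. Convergence of the algorithm with perturbation

We now turn to the third contraction rule, under the following assumptions.

**B1** The function $f$ is continuously differentiable, and $\{x:f(x)\le f(x^0)\}$ is bounded, where $x^0$ is the starting point.

**B2** Every contraction is a perturbation of rank $r$, the initial structure is generated in the same way about $x^0$, and (2.1) holds.

**B3** Every $\eta_l$ is positive.

Fix a point $x$. A *descending path* for the matrix $Z$ is an infinite sequence $k_0,k_1,\dots$ in $\mathbb Z^r$, with bounded increments, such that the points $x+Zk_i$ are bounded and $f(x+Zk_i)$ is strictly decreasing. A run that stops contracting produces such a path.

The difficulty is that $Z$ is drawn only once, so successive steps bring no new randomness. Our approach is to cut the domain into thin cells according to the value of $f$. A descending path must leave a certain finite pattern inside many different cells. We then show that a random $Z$ is unlikely to allow this.

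We are concerned only with null sets of matrices, so through Theorem 4.7 we let $Z$ have independent standard Normal entries. By taking a countable union, and translating and scaling the variables, we may restrict attention to paths with
$$x+Zk_i\in B=[0,1)^n,\qquad |k_0|\le b,\qquad |k_{i+1}-k_i|\le b\tag{4.1}$$
for a fixed positive integer $b$. The $\nu$th *$w$-block* of a path is the set of $w$ distinct points $k_i$ with $(\nu-1)w\le i<\nu w$.

A *$p$-cube* is a set
$$\{k+\omega_1t_1+\dots+\omega_pt_p:\omega\in\{0,1\}^p\}\subset\mathbb Z^r$$
whose generators $t_1,\dots,t_p$ are linearly independent. Our first lemma is a variant of the cube lemma of Hilbert (1892), in which boundedness supplies the independence.

**Lemma 4.1.** *For almost every $Z$ and every $\beta\in(0,1]$ there is a $w$ with the following property. Any set of at least $\beta w$ points from a $w$-block of a descending path satisfying (4.1) contains an $(n+1)$-cube.*

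*Proof.* Almost every $Z$ is one-to-one on each subspace spanned by at most $n$ integer vectors. For such a $Z$ we prove the statement for $p$-cubes by induction on $p\le n+1$. The case $p=0$ is trivial.

Let $p\le n$, and let $w'$ serve for $p$-cubes and density $\beta/2$. Put $w=Nw'$, and divide a $w$-block into $N$ blocks of length $w'$. At least $\beta N/2$ of these contain $\beta w'/2$ or more of the chosen points, and so contain a $p$-cube of chosen points.

The generators of these cubes have length at most $bw'$, so they come from finitely many lists. There is therefore a $\gamma>0$ such that $|Zt|\ge\gamma$ for each nonzero integer vector $t$ in the span of any one list.

Since $B$ is bounded, for $N$ large enough two of the cubes have the same generators and base points $k\ne k'$ with $|Z(k'-k)|<\gamma$. Then $k'-k$ lies outside the span of those generators. The union of the two cubes is a $(p+1)$-cube. ∎

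This already excludes the behavior in Theorem 3.3, whatever the rank.

**Lemma 4.2.** *If $f$ is continuously differentiable then, for almost every $Z$, every descending path satisfies*
$$\frac1N\sum_{i<N}|\nabla f(x+Zk_i)|\to0.$$

*Proof.* Consider the set of $(y_0,\dots,y_{n+1})\in(\mathbb R^n)^{n+2}$ at which all the values $f(y_j)$ are equal and all the gradients are nonzero. It is a $C^1$ manifold of dimension $n(n+2)-(n+1)=n(n+1)-1$. Its image $\mathcal N$ under the map
$$(y_0,\dots,y_{n+1})\mapsto(y_1-y_0,\dots,y_{n+1}-y_0)$$
is therefore null in $\mathbb R^{n(n+1)}$. Hence, almost surely, $(Zt_1,\dots,Zt_{n+1})\notin\mathcal N$ for every list of linearly independent integer vectors $t_j$.

The gradients along a descending path are bounded. If the conclusion fails, there are $\epsilon,\beta>0$ such that the indices with gradient norm at least $\epsilon$ have upper density greater than $\beta$. By Lemma 4.1, infinitely many $w$-blocks contain an $(n+1)$-cube of such points.

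Pass to a subsequence of these cubes on which the generators $t_j$ are fixed and the images of the base points converge to some $y$. The function values along the path converge. So $y,y+Zt_1,\dots,y+Zt_{n+1}$ have equal values and nonzero gradients, which is a contradiction. ∎

From here through Theorem 4.7, $f$ need only be Borel measurable. We write $|A|$ for the measure of a set $A$. For $y\in B$ define
$$q(y)=\big|\{y'\in B: f(y')<f(y),\text{ or }f(y')=f(y)\text{ and }e_1^Ty'\le e_1^Ty\}\big|.$$
This is the probability integral transform of $f$, with ties broken by the first coordinate. Thus $q(y)$ is uniform on $[0,1]$ when $y$ is uniform on $B$, and $q$ is nonincreasing along a descending path.

The *cells of order $j\ge0$* are the $2^j$ sets
$$\{y\in B: h2^{-j}\le q(y)\le(h+2)2^{-j}\},\qquad h=0,\dots,2^j-1.$$
Each has measure at most $2^{1-j}$. The cells do not depend on $Z$.

A *pattern* is a finite set $P\subset\mathbb Z^r$ containing $0$. For $R\ge1$, let $\pi_P(A,R)$ be the probability that
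$$x+Z(k+P)\subset A\quad\text{for some }k\in\mathbb Z^r\text{ with }|k|\le R.\tag{4.2}$$
Put
$$\Phi_P(R,\delta)=\frac1R\sum_{j:\,2^{-j}\le\delta/R}\ \sum_{A\text{ of order }j}\pi_P(A,R).$$
We call $P$ *rare* if $\lim_{\delta\to0}\limsup_{R\to\infty}\Phi_P(R,\delta)=0$.

**Lemma 4.3.** *Fix $w$ and a finite family of rare patterns. With probability 1 there is no descending path satisfying (4.1) in which every $w$-block contains a translate of a member of the family.*

*Proof.* Fix $\delta>0$. For an integer $N$ put $R=2Nwb$. Let $X_N$ be the number of cells, of orders $j$ with $2^{-j}\le4\delta/N$, for which (4.2) holds with some $P$ in the family. We show that a path of the stated kind forces $X_N\ge N/6$ for all large $N$.

Call the decrease in $q$ across a block its *drop*. The drops have sum at most 1. So for large $N$ the blocks numbered $N+1,\dots,2N$ have total drop at most $\delta$, and at least $N/2$ of them have drop at most $2\delta/N$. All their points satisfy $|k_i|\le R$.

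If one of these blocks has drop zero, its image lies in a cell of every order, and $X_N=\infty$. Otherwise, assign each block with drop in $(2^{-j-1},2^{-j}]$ to a cell of order $j$ containing its image. This cell is counted by $X_N$. The intervals of $q$ spanned by different blocks have disjoint interiors, so no cell receives more than three blocks. Hence $X_N\ge N/6$.

By Fatou's lemma and Markov's inequality, the probability that such a path exists is at most
$$\liminf_{N\to\infty}\frac{6\,\mathrm E X_N}{N}\le12wb\sum_P\limsup_{R\to\infty}\Phi_P(R,8wb\delta).$$
Now let $\delta\to0$. ∎

To show that a pattern $P$ is rare, we let $V$ be its linear span and treat the cases $k\in V$ and $k\notin V$ in (4.2) separately. Constants denoted by $C$ may depend on $P$, $n$ and $r$, but not on $A$ or $R$.

Suppose that $p=\dim V\ge2$. If $k\in V$, then $k+P$ contains $p$ linearly independent integer vectors. Their Gram determinant is at least 1, so their images under $Z$ have joint density at most 1. There are at most $(3R)^p$ choices of $k$. Thus
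$$\operatorname{Prob}\big((4.2)\text{ holds with }k\in V\big)\le\min\{1,(3R|A|)^p\}\le9R^2|A|^2.\tag{4.3}$$
Summation over the cells shows that any bound of the form $CR^2|A|^2$ contributes at most $8C\delta$ to $\Phi_P(R,\delta)$.

For $k\notin V$ we condition on the restriction of $Z$ to $V$. This determines the set $\{y:y+ZP\subset A\}$, whose measure we denote by $\mu$. Conditionally, $Zk$ is Normal with covariance $\operatorname{dist}(k,V)^2$ times the identity. Therefore
$$\operatorname{Prob}\big((4.2)\text{ holds with }k\notin V\big)\le\mathrm E\min\Big\{1,\ \mu\sum_{k\notin V,\ |k|\le R}\operatorname{dist}(k,V)^{-n}\Big\}.\tag{4.4}$$
The distances in this sum are bounded away from zero, because $V$ is spanned by integer vectors.

**Lemma 4.4.** *If $r\le2^{n+1}+n$, every $(n+1)$-cube with base point $0$ is rare.*

*Proof.* Let the generators be $t_1,\dots,t_{n+1}$, and put $s_j=Zt_j$. Define
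$$A_0=A,\qquad A_j=A_{j-1}\cap(A_{j-1}-s_j),$$
so that $\mu=|A_{n+1}|$. Given $s_1,\dots,s_{j-1}$, the vector $s_j$ has density at most $C$. Hence
$$\mathrm E\big(|A_j|\ \big|\ s_1,\dots,s_{j-1}\big)\le C\int|A_{j-1}\cap(A_{j-1}-s)|\,ds=C|A_{j-1}|^2.$$
Jensen's inequality gives $\mathrm E|A_j|^\theta\le C\,\mathrm E|A_{j-1}|^{2\theta}$ for $0<\theta\le1$. Applying this with $\theta=2^{1-j}$ for $j=n+1,\dots,1$, we obtain
$$\mathrm E\,\mu^{1/2^n}\le C|A|^2.\tag{4.5}$$

For $\rho$ bounded away from zero, a comparison of volumes bounds the number of integer vectors with $|k|\le R$ and $\operatorname{dist}(k,V)\le\rho$ by
$$CR^{n+1}\rho^{r-n-1}\le C'R^{n+1}\rho^{2^{n+1}-1}.$$
Since $2^{n+1}-1>n$, summation over dyadic ranges of the distance shows that the sum in (4.4) is at most $CR^{2^{n+1}}$.

Now use $\min\{1,y\}\le y^{1/2^n}$ together with (4.5). The right side of (4.4) is at most $CR^2|A|^2$. With (4.3) this gives $\Phi_P(R,\delta)\le C\delta$. ∎

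For larger $r$ we need a stronger estimate than (4.5). We obtain one from the arithmetic Kakeya conjecture, in the following form. It is a rewording of Conjecture 1′ of Green & Ruzsa (2019), who prove it equivalent to the conjecture of Katz and Tao.

**(K)** *For each $\epsilon>0$ there are $M$ and $C$ such that the $M$-term arithmetic progressions in any finite set $Y\subset\mathbb Z$ have at most $C(\#Y)^{1+\epsilon}$ distinct common differences.*

The same statement then holds in $\mathbb Z^2$, as we see by applying a homomorphism to $\mathbb Z$ that is one-to-one on $Y-Y$. The next lemma transfers it to the torus $\mathbb T^n=\mathbb R^n/\mathbb Z^n$ by random sampling. Green and Ruzsa use related random transfers, and Pohoata & Zakharov (2024) give a related strengthening of sum-difference inequalities.

**Lemma 4.5.** *Assume (K), and let $M$ correspond to $\epsilon$. For a Borel set $A\subset\mathbb T^n$ put $\mu_A(s)=|\{y:y+is\in A\text{ for }0\le i<M\}|$. Then*
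$$|\{s:\mu_A(s)\ge\tau\}|\le C|A|\tau^{-2\epsilon}\qquad(0<\tau\le1),$$
*where $C$ is independent of $A$ and $\tau$.*

*Proof.* Let $\Omega$ be the set on the left, and let $N=\lceil1/\tau\rceil$. Take $y,u,v$ independent and uniform on $\mathbb T^n$, and put
$$Y=\{(a_1,a_2)\in\{0,\dots,MN\}^2:y+a_1u+a_2v\in A\}.$$

Fix $1\le a_1,a_2\le N$ and let $s=a_1u+a_2v$. Then $y,u,s$ are independent and uniform. Given $s$, the points $y+hu$ for $h=1,\dots,N$ are uniform and pairwise independent.

If $s\in\Omega$, the number of these points that begin an $M$-term progression in $A$ with difference $s$ has mean at least 1 and variance at most its mean. By the second moment inequality it is positive with probability at least $1/2$. In that case $Y$ contains an $M$-term progression that starts at some $(h,0)$ and has difference $(a_1,a_2)$.

Summing over $(a_1,a_2)$ and applying (K) gives
$$\tfrac12N^2|\Omega|\le C\,\mathrm E(\#Y)^{1+\epsilon}\le C(MN+1)^{2+2\epsilon}|A|.\qquad∎$$

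**Lemma 4.6.** *Assume (K), and let $M$ correspond to $\epsilon=1/(4r)$. A pattern $P$ is rare if $\dim V\ge2$ and the values of some coordinate on $P$ contain a nonconstant $M$-term progression.*

*Proof.* Let $t_0,\dots,t_{M-1}\in P$ realize the progression, with difference $h\ne0$, and let $z$ be the corresponding column of $Z$. Then
$$Z(t_i-t_0)=ihz+c_i,$$
where the $c_i$ depend only on the other columns. Condition on those columns. Let $A'$ be the image in $\mathbb T^n$ of $\bigcup_i(A-c_i)$, so that $|A'|\le M|A|$.

If $y+ZP\subset A$, then $y+Zt_0$ lies in $B$, and its image begins a progression in $A'$ with difference $hz$. Hence $\mu\le\mu_{A'}(hz)$. The image of $hz$ in $\mathbb T^n$ has bounded density, so Lemma 4.5 gives
$$\operatorname{Prob}(\mu\ge\tau)\le C|A|\tau^{-1/(2r)}.$$

The sum in (4.4) is at most $CR^r$. Integrating the tail bound, we get
$$\mathrm E\min\{1,CR^r\mu\}=\int_0^1\operatorname{Prob}(CR^r\mu\ge y)\,dy\le C'R^{1/2}|A|.$$
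For any nonzero $t\in P$ we also have $\mathrm E\mu\le\mathrm E|A\cap(A-Zt)|\le C|A|^2$. So (4.4) is also at most $CR^r|A|^2$.

The contribution of (4.4) to $\Phi_P(R,\delta)$ is therefore at most
$$\frac CR\sum_{j\ge0}\min\{R^{1/2},R^r2^{-j}\}=O(R^{-1/2}\log R).$$
The contribution of (4.3) is $O(\delta)$, so $P$ is rare. ∎

**Theorem 4.7.** *Let $f:\mathbb R^n\to\mathbb R$ be Borel measurable and let $x\in\mathbb R^n$. If $r\le2^{n+1}+n$, then almost every $n\times r$ matrix $Z$ has no descending path. If (K) is true, the same holds for every $r$.*

*Proof.* By Lemma 4.1, for almost every $Z$ there is a $w$ such that every $w$-block contains an $(n+1)$-cube. For each fixed $w$ these cubes have finitely many shapes, all of which are rare by Lemma 4.4. Lemma 4.3 and a union over $w$ give the first statement.

For the second, take $w$ large, depending on $Z$. Every $w$-block then contains an $(n+1)$-cube, and so has affine dimension at least 2. Some coordinate takes at least $w^{1/r}$ distinct values on the block, with gaps of at most $b$.

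By the theorem of Szemerédi (1975), a subset of density at least $1/b$ in a long enough interval of integers contains a nonconstant $M$-term progression. Lemma 4.6 thus shows that every $w$-block is a translate of a rare pattern. Again there are finitely many shapes for each $w$, and Lemma 4.3 applies. ∎

It remains to translate these facts into statements about the algorithm. Once contractions are known to recur, the argument is the usual one for methods that accept the best of their trial points; compare Torczon (1997).

**Theorem 4.8.** *Suppose that function values are exact and that B1, B2 and B3 hold.*

(a) *For every $r$, with probability 1, $N^{-1}\sum_{i<N}|\nabla f(v^i)|\to0$. In particular the pivots have a stationary cluster point.*

(b) *If $r\le2^{n+1}+n$ then, with probability 1, the level tends to infinity and $\nabla f(v^i)\to0$. All cluster points are stationary and have the same function value.*

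(c) *If (K) is true, the conclusion of (b) holds for every $r$.*

*Proof.* The values $f(v^i)$ are nonincreasing. By B1 they converge, and the pivots remain in a compact set.

Suppose first that a run has only finitely many contractions. Let $x$ and $Z$ belong to the last one, or to the initial structure if there is none. Represent each point of that structure by a vector in $\mathbb Z^r$, and perform the later reflections and expansions on these vectors. There are only finitely many later expansions, since the level cannot become negative. The pivots therefore form a descending path.

By König's lemma, the set of pairs $(x,Z)$ that have a descending path is Borel. For each $j$ we may apply Lemma 4.2 and Theorem 4.7 conditionally on the history before the matrix of the $j$th contraction is drawn, and likewise at the start. It follows that (a) holds almost surely on runs with finitely many contractions. Under the hypothesis of (b) or (c), such runs have probability zero.

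Now consider any run with infinitely many contractions. We complete the proof by showing that its level tends to infinity and that $\nabla f(v^i)\to0$.

An expansion from level $l$ lowers the pivot value by more than $\eta_l$, so there are finitely many for each $l$. The number of contractions from level $l$ exceeds the number of expansions from level $l+1$ by at most one. Thus each level is left only finitely often. Since the level changes infinitely often, it tends to infinity.

Fix $\epsilon>0$ and put $\gamma=\epsilon z_1/(2z_2)$. Choose $\rho>0$ such that $|\nabla f(y)-\nabla f(v)|\le\gamma$ whenever $v$ is a pivot and $|y-v|\le\rho$. We consider only iterations late enough that $D(S^i)\le\rho$ from then on.

If $|\nabla f(v^i)|\ge\epsilon$, then by (2.1) some $y\in S^i$ satisfies
$$|\nabla f(v^i)^T(y-v^i)|\ge\epsilon\,d(S^i)\ge2\gamma D(S^i).$$
By the mean value theorem, one of $y$ and $2v^i-y$ has value at most $f(v^i)-\gamma D(S^i)$. It cannot be $y$, because $v^i$ is the best point of $S^i$. So this iteration is not a contraction, and
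$$f(v^i)-f(v^{i+1})\ge\gamma D(S^i)\ge\tfrac12\gamma|v^{i+1}-v^i|.\tag{4.6}$$

Suppose that $|\nabla f(v^i)|\ge2\epsilon$. Since another contraction occurs, there is a first $i'>i$ with $|\nabla f(v^{i'})|<\epsilon$. Then $|v^{i'}-v^i|>\rho$, and summing (4.6) gives $f(v^i)-f(v^{i'})\ge\gamma\rho/2$. This is impossible for large $i$, because the values converge. Hence $\nabla f(v^i)\to0$. ∎

The theorem applies to a run with an arbitrary initial structure from its first contraction onwards. In particular it applies to the function and initial structure of Theorem 3.3, if the rotation is replaced by independent perturbations satisfying (2.1). There $r=n+3\le2^{n+1}+n$, so this one change turns almost sure failure into almost sure convergence.

## 5. Discussion and Conclusions

We have shown that the convergence theorem of Anderson and Ferris cannot be extended to exact function values for two of their three contraction rules. Random rotation does not prevent an infinite run of reflections along which the gradient is bounded away from zero. For perturbations with a density that satisfy (2.1), the theorem does extend when the rank is at most $2^{n+1}+n$. The perturbations may be arbitrarily small.

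Theorem 4.7 makes no use of reflection. Within the same range of $r$, it shows that any method which takes strictly improving steps from a fixed set of $r$ random vectors with a joint density, and their negatives, almost surely runs out of such steps in a bounded level set. In this respect random directions can take the place of a lattice or a sufficient decrease test.

Two questions remain open. Our example has its first contraction at a particular point, and we have not decided what happens when a random rotation is combined with a random starting point. Also, for $r>2^{n+1}+n$ the only unconditional conclusion we obtain is Theorem 4.8(a). We do not expect the bound on $r$ to be sharp, since any example showing that a bound is needed would refute (K).
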